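\documentclass[12pt,a4paper]{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K_R^1}
\newcommand{\lH}{\lambda_{\mathcal H}}

\title[Optimal sets for a Bonnesen type ratio]{The optimal sets and the best constant for a Bonnesen type quantitative isoperimetric ratio in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the ratio $D(E)/\lH^2(E)$ between the isoperimetric deficit and the squared Hausdorff asymmetry among planar convex sets of area $\pi$ that satisfy an interior cone condition with aperture $\pi/2$ and radius $R$. A minimizer was known to exist for $R$ small enough. We prove existence for every $R<\sqrt2$, and for $R\le R_0=0.9426\ldots$ we find the best constant and all the minimizers. There is a threshold $R_*$ such that the unique minimizer is an explicit hexagon for $R<R_*$, and is bounded by six circular arcs for $R_*<R\le R_0$. At $R_*$ there are exactly two minimizers.
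\end{abstract}

\maketitle

\section{Introduction}

Bonnesen \cite{Bo} showed that the isoperimetric deficit of a planar convex set controls the width of the thinnest annulus containing its boundary. In higher dimension, the Hausdorff distance from a ball was estimated by Fuglede \cite{Fu} for convex sets, and by Fusco, Gelli and Pisante \cite{FGP} under an interior cone condition. Optimal sets for inequalities of this kind have been studied mostly in the plane. For the Fraenkel asymmetry their existence is proved in \cite{CL,BCH}. Alvino, Ferone and Nitsch \cite{AFN} found the convex set of least deficit for each prescribed value of the Hausdorff asymmetry. An existence theorem for a related ratio in $\mathbb R^3$ was obtained recently in \cite{BCP3}.

Let $B_r(z)$ be the closed disc with center $z$ and radius $r$. For a convex body $E\subset\mathbb R^2$ of area $\pi$ and perimeter $P(E)$, other than a disc, set
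$$D(E)=\frac{P(E)}{2\pi}-1,\qquad \lH(E)=\min_z d_{\mathcal H}(E,B_1(z)),\qquad \F(E)=\frac{D(E)}{\lH^2(E)},$$
where $d_{\mathcal H}$ is the Hausdorff distance. The ratio $\F$ tends to $0$ on long thin sets, and the cone condition excludes these. Write $e_\omega=(\cos\omega,\sin\omega)$ and let $S_{x,\omega}$ be the closed quarter disc with vertex $x$, radius $R$ and axis $e_\omega$.

\begin{defn}
The class $\K$ consists of the convex bodies $E$ of area $\pi$ such that every $x\in\partial E$ is the vertex of a sector $S_{x,\omega}\subset E$. We call $m(R)$ the infimum of $\F$ on $\K$, discs excluded.
\end{defn}

The unit disc belongs to $\K$ exactly when $R\le\sqrt2$. Our starting point is the following theorem of Bove, Croce and Pisante \cite{BCP}.

\begin{thm}\label{old}
There is $\overline R>0$ such that $m(R)$ is attained for all $R<\overline R$.
\end{thm}

This leaves the range of $R$, the value $m(R)$ and the minimizers undetermined. To describe them, put $\rho=R/\sqrt2$ and consider, for $h>\rho$, the hexagon
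$$H_h=\{y:\ |y_2|\le\rho,\ |y_1|+|y_2|\le h\}.$$
Its perimeter is $4h+4(\sqrt2-1)\rho$. Its area is $4\rho h-2\rho^2$, which equals $\pi$ when $h$ is
$$h_+=\frac\pi{4\rho}+\frac\rho2.$$
For $h>1$ let $L_h$ be the symmetric lens of area $\pi$ with vertices $(\pm h,0)$. Its half-angle $\alpha\in(0,\pi/2)$ at the vertices decreases with $h$, its arcs have curvature $\sin\alpha/h$, and
\begin{equation}\label{lens}
h^2=\frac{\pi\sin^2\alpha}{2\alpha-\sin2\alpha},\qquad P(L_h)=\frac{4h\alpha}{\sin\alpha}.
\end{equation}
We have $H_h\subset L_h$ if and only if $h(1-\cot\alpha)\ge\rho$. The quantity
$$\frac{\pi}{h^2(1-\cot\alpha)^2}=1+\frac{2\alpha-1}{1-\sin2\alpha}$$
decreases from $\infty$ to $\pi$ for $\alpha\in(\pi/4,\pi/2)$. So for $\rho<1$ the inclusion holds exactly on an interval $1<h\le h_-$, with $h_-<h_+$. Taking $\tan\alpha=2$, we see that $h_-\ge2\rho$ if and only if
$$R\le R_0:=\sqrt{\frac{\pi}{5\arctan2-2}}=0.9426\ldots$$
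In this range $\rho<2/3$.

\begin{defn}
Let $R\le R_0$. For $1<h\le h_-$ put $K_h=L_h$. For $h_-\le h\le h_+$ let $K_h$ be the convex set of area $\pi$ obtained by replacing the six sides of $H_h$ with outward circular arcs of equal curvature. In both cases $\kappa$ denotes the curvature of the arcs, and
$$\Phi(h)=\frac{D(K_h)}{(h-1)^2}.$$
\end{defn}

\begin{rem}
The half-angles $a$ and $b$ of the four short and the two long arcs are given by
$$\sin a=\kappa R/2,\qquad \sin b=\kappa(h-\rho).$$
As $\kappa$ grows from $0$ the area increases. The set stays convex until $a+b=\pi/4$, when it is a lens containing $L_h$. Hence $K_h$ is well defined, $\kappa h<1$, and $a+b<\pi/4$ for $h>h_-$. Moreover $K_{h_+}=H_{h_+}$.
\end{rem}

In Theorem \ref{main} we show that one can take $\overline R=\sqrt2$ in Theorem \ref{old}, and we solve the problem completely for $R\le R_0$. The minimizer is $H_{h_+}$ up to a threshold $R_*\in(0.62,0.74)$, where it jumps to a shorter set $K_h$ with curved sides. We do not determine the optimal shape for $R>R_0$.

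The proof cuts a set at the inner contact points of its minimal annulus, in the spirit of Bonnesen's annular symmetrization. Enclosing a polygon by arcs of equal radius is a classical construction, see \cite{Be}. We claim no novelty for the comparison with lenses, which does not use the cone condition; compare \cite{Bo,AFN}. The new ingredients are sharp area and perimeter bounds that allow for an arbitrary tilt of the interior sectors.

\section{Main Result}

We begin with the lemmas on which the theorem rests. We use Bonnesen's theorem on the minimal annulus \cite{Bo,Bo2}: \emph{if a convex body $E$ is not a disc, there are a point $z$, radii $0<r<h$ with $B_r(z)\subset E\subset B_h(z)$, and points $p,n_1,q,n_2$, in this cyclic order on $\partial E$, such that $|p-z|=|q-z|=h$ and $|n_1-z|=|n_2-z|=r$.} We keep this notation and write $B=B_r(z)$. If $|E|=\pi$, then $r<1<h$.

\begin{lem}\label{bonn}
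Let $|E|=\pi$. Then $D(E)\ge(h-1)^2/(2h)$ and $\F(E)\ge1/(2h)$. If $\F(E)\le1/2$, then $\lH(E)\le h-1$.
\end{lem}

\begin{proof}
We recall the proof of Bonnesen's inequality. Let $f$ be the support function of $E-z$, let $t\in\{r,h\}$ and $v=|f-t|$. The function $v$ runs at least four times between its extreme values $0$ and $d=h-r$, so
$$\int_0^{2\pi}(v'^2+d^2-v^2)\ge2\int_0^{2\pi}|v'|\sqrt{d^2-v^2}\ge2\pi d^2 .$$
Hence $tP(E)-|E|-\pi t^2=\frac12\int(v'^2-v^2)\ge0$, that is, $D(E)\ge(t-1)^2/(2t)$. All the assertions follow, since $\lH(E)\le\max\{h-1,1-r\}$ and $1/(2r)>1/2$.
\end{proof}

\begin{lem}\label{slide}
Let $E\in\K$ and let $y$ be a leftmost point of $E$. If $S_{y,\omega}\subset E$ for some $\omega\in[0,\pi/4]$, then there is $x\in\partial E$ with $S_{x,0}\subset E$ and $x_2-y_2\ge x_1-y_1\ge0$.
\end{lem}

\begin{proof}
Let $\gamma$ be the arc of $\partial E$ that runs clockwise from $y$ to a highest point. Each point of $\gamma$ has an inner normal $e_\theta$ with $\theta\in[-\pi/2,0]$, and every interior sector at that point has its axis angle in $[\theta-\pi/4,\theta+\pi/4]$. Consider the points of $\gamma$ that admit an axis angle in $[0,\pi/4]$, and those that admit one in $[-3\pi/4,0]$. These two sets are closed and cover $\gamma$, and each contains an endpoint. So they share a point $x$.

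The two axes at $x$ differ by at most $\pi/2$, so the union of the two sectors contains $S_{x,0}$. This forces $\theta\in[-\pi/4,0]$ at $x$. The inequalities follow from $x_1\ge y_1$, $x_2\ge y_2$ and $(y-x)\cdot e_\theta\ge0$.
\end{proof}

The rays from $z$ through $n_1$ and $n_2$ bound two closed angular regions $C_p\ni p$ and $C_q\ni q$. Put
$$E_p=B\cup(E\cap C_p),\qquad E_q=B\cup(E\cap C_q).$$
The tangents to $B$ at $n_1,n_2$ support $E$. Hence $E_p$ is the set of $y\in E$ with $(y-z)\cdot e\le r$ for all unit vectors $e\in C_q-z$, and in particular it is convex. Since $E\cap\partial C_p\subset B$,
\begin{equation}\label{cross}
y\in E_p,\quad y'\in E\setminus E_p\quad\Longrightarrow\quad [y,y']\cap B\ne\emptyset\ \text{ and }\ y'\notin B .
\end{equation}
Choose coordinates with $p=(0,0)$ and $z=(h,0)$. Then
$$E_p\cap\{y_1\le h\}=\{0\le y_1\le h,\ -g_-(y_1)\le y_2\le g_+(y_1)\},$$
where $g_\pm\ge0$ are continuous and concave, and $g_\pm(0)=0$. The same construction at $q$ gives two more functions. We call these four functions the \emph{profiles} of $E$.

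\begin{lem}\label{split}
Let $0\le\kappa<1/h$ and $I(g)=\int_0^h(\sqrt{1+g'^2}-\kappa g)$. Summing over the four profiles, we have
$$|E|\ge\sum\int_0^hg,\qquad P(E)-\kappa|E|\ge\sum I(g).$$
Equality in the second estimate forces the remaining halves of $E_p$ and $E_q$ to be halves of $B$.

If $E\in\K$ and $h\ge2\rho$, then $E_p$ contains the points $R(\cos\phi,\sin\phi)$ and $R(\sin\phi,-\cos\phi)$ for some $\phi\in(0,\pi/2)$. More precisely, if $r\ge h/\sqrt2$ we can take $\phi=\pi/4$, and otherwise $E_p$ contains every interior sector at $p$.
\end{lem}

\begin{proof}
For a body with radial function $f\in[r,h]$ about $z$, consider the nonnegative densities
$$\tfrac12(f^2-r^2),\qquad \sqrt{f^2+f'^2}-\tfrac\kappa2f^2-\big(r-\tfrac\kappa2r^2\big).$$
They vanish only where $f=r$. Almost everywhere, each density of $E$ is the sum of those of $E_p$ and $E_q$. Integrate, and discard the half of $E_p$ opposite to $p$ and the half of $E_q$ opposite to $q$. This proves the two estimates and the statement on equality.

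If $r\ge h/\sqrt2$, then $(h/2,\pm h/2)\in B$, so $(\rho,\pm\rho)\in E_p$ by convexity. If $r<h/\sqrt2$, then by \eqref{cross} every $y'\in E\setminus E_p$ satisfies $|y'-p|>\sqrt{h^2-r^2}>h/\sqrt2\ge R$.
\end{proof}

\begin{lem}\label{area}
If $E\in\K$ and $h\ge\sqrt5\rho$, then $|E|\ge4\rho h-2\rho^2$. Consequently, for $R\le R_0$ every $E\in\K$ other than a disc has $h\le h_+$.
\end{lem}

\begin{proof}
The second assertion follows from the first, because $h_+/\rho>9\pi/16+1/2>\sqrt5$. The first does not depend on the normalization of the area, so we rescale to $\rho=1$.

\textbf{Step 1.} We show that $r\ge1$. We may assume that $C_p$ has opening $\pi-2\chi\le\pi$. In this step only, take $z=0$ and $n_{1,2}=r(-\sin\chi,\pm\cos\chi)$, with $C_p$ on the left. Then
\begin{equation}\label{wedge}
-y_1\sin\chi+|y_2|\cos\chi\le r\qquad\text{for all }y\in E .
\end{equation}
Suppose $r<1$. Write $p=h(-\cos\psi,\pm\sin\psi)$ with $0\le\psi\le\pi/2-\chi$. By \eqref{wedge}, $h\sin(\psi+\chi)<1$. Hence $h\cos(\psi+\chi)>2$ and $\chi<\pi/4$. It follows that
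\begin{align*}
-p_1-|p_2|&=h\cos(\psi+\chi)(\cos\chi+\sin\chi)-h\sin(\psi+\chi)(\cos\chi-\sin\chi)\\
&\ge\cos\chi+3\sin\chi\ge1+\sin\chi .
\end{align*}
Lemma \ref{slide}, after a reflection if necessary, gives $x\in\partial E$ with $S_{x,0}\subset E$. An inner normal at $x$ makes an angle at most $\pi/4$ with $e_0$, so $x_1-p_1\le|x_2-p_2|$. Thus $-x_1-1\ge\sin\chi-|x_2|$. Applying \eqref{wedge} to $x+(1,\pm1)$, we reach the contradiction
$$r\ge(\sin\chi-|x_2|)\sin\chi+(|x_2|+1)\cos\chi\ge\sin^2\chi+\cos\chi\ge1 .$$

\textbf{Step 2.} Return to $p=(0,0)$, $z=(h,0)$, and put $w=g_++g_-$. We prove that $\int_0^hw\ge2h-1$. The same argument applies at $q$, and Lemma \ref{split} then gives the result.

If $r\ge h/\sqrt2$, then $E_p$ contains $p$, $(1,\pm1)$ and $(h,\pm1)$, which suffices. Let $r<h/\sqrt2$. After a reflection, an interior sector at $p$ has corners $(\xi,\zeta)$ and $(\zeta,-\xi)$ with $\xi\le1\le\zeta$. Both lie in $E_p$. By Step 1, $w(h)\ge2$. Let $t$ be the first point where $w=2$. By concavity $w\ge2$ on $[t,h]$, so it is enough to show that $\int_0^tw\ge2t-1$.

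We first check that $g_+(t)\ge t$. Take $x$ from Lemma \ref{slide} with $y=p$, and put $x^\pm=x+(1,\pm1)\in E$. The half-plane $\{y_2\ge y_1\}$ contains $p,x,x^+$ and misses $B$. So $x,x^+\in E_p$ by \eqref{cross}. The distance from $z$ decreases along $[x,x^-]$, because $(x^--z)\cdot(1,-1)\le2-h\le0$. So $x^-\in E_p$, again by \eqref{cross}. Hence $t\le x_1+1$, and $[p,x^+]\subset E_p$ gives $g_+(t)\ge t$.

If $t\le1$, concavity gives $\int_0^tw\ge t\ge2t-1$. If $t>1$, it gives
$$2\int_0^tg_+\ge\zeta t+(t-\xi)g_+(t).$$
For $1<t\le\zeta$ we add $2\int_0^tg_-\ge\xi t^2/\zeta$ and obtain
$$2\int_0^tw\ge2t^2+(\zeta-\xi)t(1-t/\zeta)\ge2t^2\ge4t-2 .$$
For $t>\zeta$ we add $2\int_0^tg_-\ge\xi t+(t-\zeta)g_-(t)$ and use $w(t)=2$:
$$2\int_0^tw\ge(\xi+\zeta)t+2(t-\zeta)+(\zeta-\xi)g_+(t)\ge2t+2\zeta(t-1)\ge4t-2 .$$
This completes the proof.
\end{proof}

\begin{lem}\label{per}
Let $R\le R_0$ and let $E\in\K$ be different from a disc. Then $P(E)\ge P(K_h)$, with equality only if $E$ is congruent to $K_h$. Moreover $P(K_h)\ge P(L_h)$ for all $h\in(1,h_+]$.
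\end{lem}

\begin{proof}
The set $K_h$ is defined by Lemma \ref{area}. Let $\kappa$ be its curvature. For $\mu\ge0$ put
$$\tau(t)=\kappa(h-t)+\mu\mathbf 1_{\{t<R\cos\phi\}},\qquad 0\le t\le h,$$
and suppose that $\tau<1$. Integrating $\sqrt{1+g'^2}\ge\tau g'+\sqrt{1-\tau^2}$, we get for every profile
\begin{equation}\label{cal}
I(g)\ge\mu\,g(R\cos\phi)+\int_0^h\sqrt{1-\tau^2},
\end{equation}
with equality exactly when $g'=\tau/\sqrt{1-\tau^2}$ almost everywhere.

If $h\le h_-$, take $\mu=0$. Then the profile of $L_h$ is the only minimizer of $I$, and Lemma \ref{split} gives $P(E)\ge P(L_h)$. For any $h$, the same argument with the curvature of $L_h$, applied to the four quarters of $K_h$, gives $P(K_h)\ge P(L_h)$.

Now let $h>h_-\ge2\rho$. The two points in Lemma \ref{split} lie in $B_h(z)$, so their angle $\phi$ belongs to the interval
$$J=\{\phi\in(0,\pi/2):\ \cos\phi\ge R/(2h),\ \sin\phi\ge R/(2h)\}\subset(a,\pi/2-a).$$
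For $\phi\in J$ define $b_\phi\in[0,\pi/2)$, $\mu$ and $G$ by
$$\sin b_\phi=\kappa(h-R\cos\phi),\qquad \mu=\big(\sin(\phi-a)-\sin b_\phi\big)_+,$$
$$G(\phi)=\mu R\sin\phi+\int_0^h\sqrt{1-\tau^2}.$$
When $\mu>0$, the function $\tau$ goes from $\sin(\phi+a)<1$ to $\sin(\phi-a)$ on $[0,R\cos\phi)$. The graph that realizes equality in \eqref{cal} then starts with an arc from $p$ to $Re_\phi$. This says that the partial derivative in $\mu$ of the expression defining $G$ vanishes. Therefore, when $\mu>0$,
$$G'(\phi)=\mu R\cos\phi-R\sin\phi\,\big(\cos(\phi-a)-\cos b_\phi\big)=R\big(\sin(\phi-b_\phi)-\sin a\big).$$
We have $\kappa^2R^2\sin^2\phi+\sin^2b_\phi=\kappa^2|Re_\phi-z|^2<1$. Hence $b_\phi'=\kappa R\sin\phi/\cos b_\phi<1$, and $\phi-b_\phi$ is strictly increasing. Also $\mu>0$ exactly when $\phi-b_\phi>a$, and elsewhere $G$ is constant. Thus $G$ is convex on $J$, and strictly convex near $\pi/4$. By Lemma \ref{split} and \eqref{cal},
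$$I(g_+)+I(g_-)\ge G(\phi)+G(\pi/2-\phi)\ge2G(\pi/4)=\tfrac12\big(P(K_h)-\kappa\pi\big).$$
Adding the same estimate at $q$ gives $P(E)\ge P(K_h)$.

Suppose that equality holds, in either case. Then the four profiles equal the profile $g$ of $K_h$, and $r=g(h)$ by Lemma \ref{split}. Near $t=h$ the graph of $g$ is an arc tangent to $B$ with curvature $\kappa<1/r$, so it lies outside $B$ for $t<h$. Hence $C_p$ contains the line through $z$ orthogonal to $p-z$. The same holds for $q$. So $C_p$ and $C_q$ are opposite half-planes, and $E$ is congruent to $K_h$.
\end{proof}

\begin{lem}\label{adm}
If $R\le R_0$ and $h_-\le h\le h_+$, then $K_h\in\K$.
\end{lem}

\begin{proof}
Rescale to $\rho=1$ and put the left vertex at the origin. Then $h\ge2$, and the hexagon becomes $H=\{|y_2|\le\min(1,y_1,2h-y_1)\}$. From $\sqrt2\sin a\le\sin b\le\sin(\pi/4-a)$ we get $\tan a\le1/3$. By symmetry there are two cases.

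a) Let $x$ lie on the upper long arc. This is the graph of a $1$-Lipschitz function $g\ge1$ on $[1,2h-1]$, equal to $1$ at the endpoints. Every $y\in S_{x,-\pi/2}$ satisfies
$$x_2-2+|y_1-x_1|\le y_2\le x_2-|y_1-x_1| .$$
Hence $y_2\ge-1$ and $|y_2|\le\min(y_1,2h-y_1)$. So either $y\in H$ or $1<y_2\le g(y_1)$, and in both cases $y\in K_h$.

b) Let $x=(t-\eta,t+\eta)$, with $0\le t\le1$ and $\eta\ge0$, lie on the upper left short arc. If $\kappa=0$, then $\eta=0$. Otherwise $\eta^2+\eta\cot a=t(1-t)$. In either case $\eta\le t(1-t)/3$. Choose $\phi\in[0,\pi/4]$ with $\sqrt2\sin\phi=1-t$, so that $1+t/3\le\sqrt2\cos\phi\le1+t$. By convexity it suffices to show that $y=x+\sqrt2e_\theta\in K_h$ for $\phi-\pi/2\le\theta\le\phi$. Note that $y_1\le1+\sqrt2<2h-1$.

If $\theta\le0$, then $|y_2|\le1$, $y_1-y_2\ge\sqrt2-2\eta>0$ and $y_1+y_2\ge2t+(1-t)-(1+t)=0$. So $y\in H$.

If $\theta\ge0$, then $0\le y_2\le1+\eta$ and $v:=y_1-1\in[t,\sqrt2]$. This suffices when $\kappa=0$. When $\kappa>0$, we use $b\ge a$ to get
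$$\eta^2+\frac{2\eta\cos b}\kappa\le\eta^2+\sqrt2\,\eta\cot a\le2t(1-t)\le v(2-v)\le v(2h-2-v).$$
The inequality between the two outer terms says that $(1+v,1+\eta)$ lies on or under the long arc.
\end{proof}

It remains to study $\Phi$. Put $T(h)=\frac14\frac{d}{dh}P(K_h)$ and $\ell=h-\rho$. For the six-arc set with independent parameters $h,\rho,\kappa$, one quarter of (perimeter $-\,\kappa\cdot$area) equals
$$\Gamma=\Big(\int_0^{\ell}+2\int_0^{\rho/\sqrt2}\Big)\sqrt{1-\kappa^2t^2}\,dt-\kappa\Big(\rho h-\frac{\rho^2}2\Big),$$
and the area is $-4\Gamma_\kappa$. Since $\Gamma_{\kappa\kappa}<0$, the area constraint defines $\kappa$ as a smooth function of $(h,\rho)$. The expression $P(K_h)=4\Gamma+\kappa\pi$ is stationary in $\kappa$. Hence, for $h_-\le h\le h_+$,
\begin{equation}\label{der}
T=\Gamma_h=\cos b-\kappa\rho,\qquad \tfrac14\partial_\rho P(K_h)=\Gamma_\rho=\sqrt2\cos a-\cos b-\sin b .
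\end{equation}
For lenses, the same argument with $\int_0^h\sqrt{1-\kappa^2t^2}\,dt$ gives $T=\cos\alpha$. The two expressions agree at $h_-$, where $a+b=\pi/4$ and $\alpha=\pi/2-b$. Thus $\Phi$ is $C^1$, and
\begin{equation}\label{psi}
\Phi'(h)=\frac{2\Psi(h)}{\pi(h-1)^3},\qquad \Psi(h)=(h-1)T(h)-2\int_1^hT=(h-1)T(h)-\pi D(K_h).
\end{equation}

\begin{lem}\label{conc}
\emph{(i)} The function $D(L_h)/(h-1)^2$ has negative derivative on $(1,\infty)$ and tends to $1/2$ as $h\to1$.

\emph{(ii)} If $R\le R_0$ and $\rho\ge0.44$, then $\Psi$ is strictly concave on $[h_-,h_+]$.
\end{lem}

\begin{proof}
(i) Put $c=\cos\alpha$, $s=\sin\alpha$ and $k=s^3/(\alpha-sc)$. From \eqref{lens},
$$\frac{dh}{dc}=h\frac{k-c}{s^2},\qquad\frac{dk}{dc}=\frac{2k^2-3ck}{s^2},\qquad\frac{d^2h}{dc^2}=h\frac{3k(k-c)-1}{s^4}.$$
The function $\frac{10s^3}{3(2+3c)}-(\alpha-sc)$ vanishes at $\alpha=0$ and has derivative $2s^2(1-c)^2/(2+3c)^2$ in $\alpha$. So $k\ge(6+9c)/10$, which gives $3k(k-c)\ge27/25$. Hence $T=c$ is a strictly concave function of $h$, with $T(1)=0$ and $T'(1)=\pi/2$. This gives the limit, and \eqref{psi}, written for lenses, gives the sign of the derivative.

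(ii) Since $\Psi''=(h-1)T''$, we show that $T''<0$ on $(h_-,h_+)$. Now put $c=\cos b$, $s=\sin b$ and $x=\rho/\ell$. The assumptions give $1/4\le x\le1$. Also $xs=\sqrt2\sin a\le c-s$. Distinguishing $\tan b\le1/2$ from $\tan b\ge1/2$, we find
\begin{equation}\label{aux}
\cot b\ge1+x,\qquad xsc+s^2\le\min\{sc+s^2,\,1-sc\}\le3/5 .
\end{equation}
We use two inequalities on $[0,\pi/2)$, both checked by differentiation:
$$\int_0^y\tan^2\le\frac{\sin^3y}{3\cos^2y},\qquad\int_0^y\tan^4\le\frac35\tan^2y\int_0^y\tan^2 .$$
Since $a\le b$, they give
$$N:=-\Gamma_{\kappa\kappa}=\frac1{\kappa^{3}}\Big(\int_0^b+2\int_0^a\Big)\tan^2\le\frac{\ell^3(1+x^3/\sqrt2)}{3c^2},$$
$$-\Gamma_{\kappa\kappa\kappa}=\frac3{\kappa^{4}}\Big(\int_0^b+2\int_0^a\Big)\tan^4\le\frac{9s^2}{5\kappa c^2}N .$$
The area constraint gives $\kappa'=-\ell(x+\tan b)/N$. By \eqref{aux},
$$V:=-\frac{\ell\kappa'}\kappa\ge3c\,\frac{1+x+x^2}{1+x^3/\sqrt2}\ge\frac{15}4c .$$
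Differentiating $T=\Gamma_h$ twice along the constraint yields
$$T''=\Gamma_{hhh}+3\Gamma_{hh\kappa}\kappa'+3\Gamma_{h\kappa\kappa}\kappa'^2+\Gamma_{\kappa\kappa\kappa}\kappa'^3 .$$
Here $c^3\Gamma_{hhh}=-\kappa^2$, $c^3\Gamma_{hh\kappa}=-s(1+c^2)$ and $c^3\Gamma_{h\kappa\kappa}=-\ell^2$. Therefore
\begin{align*}
\frac{c^3T''}{\kappa^2}&\le-1+3(1+c^2)V-3V^2+\frac95(xsc+s^2)V^2\\
&\le-1+3V\Big(1+c^2-\frac{16}{25}V\Big).
\end{align*}
This is negative, because $\frac{16}{25}V\ge\frac{12}5c\ge1+c^2$ for $1/\sqrt2\le c\le1$.
\end{proof}

We can now state the main theorem. Minimizers are counted up to congruence.

\begin{thm}\label{main}
For every $0<R<\sqrt2$ the infimum $m(R)$ is attained, and $m(R)<1/2$. For $R\le R_0$ we have
$$m(R)=\min_{h_-\le h\le h_+}\Phi(h),$$
and there is $R_*\in(0.62,0.74)$ with the following properties.
\begin{enumerate}
\item[a)] If $R<R_*$, the only minimizer is the hexagon $H_{h_+}$. For $R\le R_*$,
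$$m(R)=\frac{4\sqrt2\,R\,\big(\pi-\sqrt2\,\pi R+(2\sqrt2-1)R^2\big)}{\pi\,\big(\pi-2\sqrt2\,R+R^2\big)^2}.$$
\item[b)] If $R_*<R\le R_0$, the only minimizer is the six-arc set $K_h$, where $h$ is the smallest solution in $(h_-,h_+)$ of
$$(h-1)(\cos b-\kappa\rho)=\pi D(K_h).$$
\item[c)] If $R=R_*$, there are exactly two minimizers, namely those described in a) and b).
\end{enumerate}
\end{thm}

\begin{proof}
We proceed in four steps.

\textbf{Step 1.} We prove existence for $R<\sqrt2$. Take a sector with vertex on the unit circle and axis through the center. Its circular arc stays within distance $(1+R^2-\sqrt2R)^{1/2}<1$ of the center. Hence every convex body close enough to the unit disc satisfies the cone condition. In particular $L_h\in\K$ for $h$ close to $1$. A set of diameter $2h$ has $\lH\ge h-1$, so Lemma \ref{conc}(i) gives $m(R)<1/2$.

We now use compactness as in \cite{BCP}. The sets in $\K$ have area $\pi$ and contain a disc of fixed radius, so their diameters are bounded. After translations and passing to a subsequence, a minimizing sequence $E_j$ converges to a convex body $E_0$ of area $\pi$. Every point of $\partial E_0$ is a limit of points of $\partial E_j$, whose sectors converge along a subsequence. So $E_0\in\K$. If $E_0$ were a disc, then $D(E_j)\to0$. By Lemma \ref{bonn} the outer radii would tend to $1$, and $m(R)\ge1/2$, which is false. Hence $E_0$ is not a disc, and $\F(E_0)=m(R)$ by continuity.

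\textbf{Step 2.} From now on $R\le R_0$. We reduce the problem to one variable. Let $E\in\K$ with $\F(E)\le1/2$. By Lemmas \ref{bonn}, \ref{area} and \ref{per}, we have $h\le h_+$ and $\F(E)\ge\Phi(h)$, with equality only if $E$ is congruent to $K_h$. By Lemma \ref{conc}(i), $\Phi'<0$ on $(1,h_-]$. For $h_-\le h\le h_+$, Lemma \ref{adm} gives $K_h\in\K$, and $\F(K_h)\le\Phi(h)$ because $K_h$ has diameter $2h$.

Hence $m(R)=\min\Phi$, and the minimizers are exactly the sets $K_h$ for which $h$ minimizes $\Phi$. All such $h$ lie in $(h_-,h_+]$.

\textbf{Step 3.} We show that there is only one transition. Regard $m=\min\Phi$ and $M=\Phi(h_+)$ as continuous functions of $\rho\in(0,R_0/\sqrt2]$. Let $\mathcal I$ be the set of $\rho$ for which $\Phi$ has a minimum point in $(h_-,h_+)$. It contains $\{m<M\}$. We claim that
\begin{equation}\label{once}
\rho_1\in\mathcal I,\quad\rho_1<\rho_2\le R_0/\sqrt2\quad\Longrightarrow\quad m(\rho_2)<M(\rho_2).
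\end{equation}

At an interior minimum point we have $T=\pi m(h-1)$ by \eqref{psi}. Since $\ell\ge\rho$, \eqref{der} gives $T\ge\cos b-\sin b\ge0$ and
$$\Gamma_\rho\le\sqrt2-\cos b-\sin b=\frac{(\cos b-\sin b)^2}{\sqrt2+\cos b+\sin b}\le(\sqrt2-1)T^2 .$$
So at such a point
\begin{equation}\label{slow}
\partial_\rho\Phi=\frac{2\Gamma_\rho}{\pi(h-1)^2}\le2\pi(\sqrt2-1)m^2 .
\end{equation}

Next put $\Lambda=h_+-1$ and $\sigma=\pi-2-2(\sqrt2-1)\rho>0$. Then
$$M=\frac{2\Lambda-\sigma}{\pi\Lambda^2},\qquad u:=\pi M\Lambda=2-\frac\sigma\Lambda<2 .$$
Since $T(h_+)=1$, the derivative $\Phi'(h_+)$ has the sign of $1-u$. From $\rho<2/3$ we get $-\Lambda'=\pi/(4\rho^2)-1/2>3(\sqrt2-1)$. In particular $\Lambda-\sigma$, which has the sign of $u-1$, is strictly decreasing in $\rho$. Moreover, when $u>1$,
\begin{equation}\label{fast}
M'=\frac{2\pi M^2}{u^2}\big(\sqrt2-1+(u-1)|\Lambda'|\big)>2\pi(\sqrt2-1)M^2,
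\end{equation}
because $|\Lambda'|>(\sqrt2-1)(u+1)$.

If $u(\rho_2)<1$, then $\Phi'(h_+)>0$ at $\rho_2$, and \eqref{once} holds. Otherwise $u>1$ on $[\rho_1,\rho_2)$. By \eqref{slow} and \eqref{fast}, immediately to the right of any point of $\mathcal I\cap[\rho_1,\rho_2)$ the function $M-m\ge0$ is strictly larger than at that point. Its maximum on $[\rho_1,\rho_2]$ is therefore positive. This maximum is attained at a point of $\mathcal I$, which can only be $\rho_2$. This proves \eqref{once}.

\textbf{Step 4.} We locate the transition. First let $\rho=0.44$, so that $M<0.389$. The lens with $\alpha=\pi/4$ has $h=h_0:=\sqrt{\pi/(\pi-2)}<h_+$. By Lemmas \ref{per} and \ref{conc}(i),
$$\Phi(h)\ge\frac{h_0/\sqrt2-1}{(h_0-1)^2}>0.398\qquad\text{for }h\le h_0 .$$
For $h_0\le h\le h_+$, the inclusion $H_h\subset K_h$ gives
$$\Phi(h)\ge\frac{2(h-1)-\sigma}{\pi(h-1)^2}.$$
The right-hand side is concave in $1/(h-1)$, exceeds $0.396$ at $h_0$ and equals $M$ at $h_+$. So $\Phi>M$ on $(1,h_+)$, and $0.44\notin\mathcal I$.

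Now let $\rho=0.52$. Then $M>0.445$, and $\Lambda>0.77>\sigma$, so $u>1$. By \eqref{lens}, the lens with $\alpha=1.01$ satisfies $h(1-\cot\alpha)>0.527$ and $D(L_h)/(h-1)^2<0.441$. Hence $m<M$ and $0.52\in\mathcal I$.

Put $\rho_*=\inf\mathcal I$ and $R_*=\sqrt2\rho_*$. By \eqref{once}, $0.44\le\rho_*\le0.52$, so $0.62<R_*<0.74$. For $\rho<\rho_*$ the only minimum point of $\Phi$ is $h_+$, and $m=M$ up to $\rho_*$ by continuity. Writing $M$ in terms of $R$ gives a).

For $\rho\ge0.44$ the function $\Psi$ is strictly concave on $[h_-,h_+]$ and negative at $h_-$. So an interior minimum point of $\Phi$ can only be the first zero of $\Psi$. Together with \eqref{once}, this gives b).

Finally, let $\rho$ decrease to $\rho_*$. Along a subsequence, the interior minimum points converge to a minimum point at which $\Phi'=0$. This point is not $h_+$, because $u(\rho_*)>1$. So $\rho_*\in\mathcal I$, and c) follows.
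\end{proof}

\begin{rem}
By a), $m(R)\sim4\sqrt2\,R/\pi^2$ as $R\to0$. For $R>\sqrt2$ the disc is not in $\K$, so the compactness argument of Step 1 gives a minimizer whenever the class is nonempty. The only radius for which we leave existence open is therefore $R=\sqrt2$.
\end{rem}

\end{document}
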